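# The Parallel Complexity of Exact Community Recovery in the Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The two communities of a stochastic block model with edge probabilities $p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$, where $\alpha>\beta>0$, can be recovered exactly in nearly linear time when $\sqrt\alpha-\sqrt\beta>\sqrt2$. We determine how fast this can be done in parallel. On a concurrent-read concurrent-write parallel machine with polynomially many processors, the optimal time is $\Theta(\log n/(\log\log n)^2)$. The upper bound is attained down to the information-theoretic limit by a two-stage algorithm whose total work is $O(n\log n)$, which is linear in the number of edges. The lower bound is unconditional. It holds however large the constant signal-to-noise ratio is, and it excludes even a nontrivial correlation with the communities. It follows from a size-depth trade-off for Boolean circuits, which we prove by means of a switching lemma for the correlated projections induced by broadcasting on a tree.

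## 1. Introduction

The stochastic block model (SBM) is the standard setting in which methods for finding communities in graphs are compared. Its statistical limits are well understood, and much of the recent effort has gone into reaching them with as little computation as possible.

We study the binary symmetric SBM. Here $n$ vertices are split into two hidden halves, and two vertices are joined with probability $p=\alpha\log(n)/n$ if they lie in the same half and $q=\beta\log(n)/n$ otherwise. Exact recovery is possible if $\sqrt\alpha-\sqrt\beta>\sqrt2$ and impossible if $\sqrt\alpha-\sqrt\beta<\sqrt2$ (Abbe et al., 2016; Mossel et al., 2016). Wang, Zhou, and So (2020) reached this limit with $O(\log n/\log\log n)$ iterations of the power method and the generalized power method, at a total cost of $O(n\log^2n)$. Their iterations run one after another, and their number is comparable to the diameter of the graph. This raises the question of how much sequential computation the problem inherently requires. We answer it up to a constant factor, for all algorithms on the standard shared-memory parallel machine (PRAM).

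### 1.1. Related Works

The exact recovery threshold is attained by semidefinite programming (Hajek et al., 2016), by the spectral method (Abbe et al., 2020), and by power-type iterations (Wang et al., 2020; 2021). Cohen-Addad et al. (2022a) gave a sequential linear-time algorithm for exact recovery. Among distributed methods, the averaging dynamics of Becchetti et al. (2017) achieves approximate recovery in $O(\log n)$ rounds. The massively parallel algorithms of Cohen-Addad et al. (2022b) and Li et al. (2023) need a signal strength that excludes logarithmic degrees. On a PRAM with polynomially many processors, even one exact sum of $n$ bits takes time $\Omega(\log n/\log\log n)$ (Beame & Håstad, 1989), so exact linear algebra cannot beat the diameter. We know of no earlier recovery algorithm that does.

Most evidence of computational hardness in the SBM concerns parameters below the Kesten–Stigum threshold and rests on low-degree polynomials (Hopkins & Steurer, 2017; Ding et al., 2025). Gamarnik et al. (2023) derive unconditional circuit lower bounds from sharp thresholds, for estimators that must succeed very close to the threshold.

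The closest predecessor of our lower bound is due to Moitra, Mossel, and Sandon (2020). They proved that constant-depth circuits of polynomial size cannot guess the root of a broadcast process on a regular tree, and we adopt their idea of viewing the broadcast as a sequence of random projections. Their argument spends a constant fraction of the tree's height on each layer of the circuit. Ours spends $O(\log\log S)$ levels per layer of a circuit of size $S$, on a tree of arbitrary degrees. This is what makes a tight bound possible.

Several other ideas are borrowed. Our switching lemma follows the encoding proof (Razborov, 1995) of Håstad's (1986) lemma, with decoding from a complete assignment as in Kelley (2021) and Lyu (2022). Switching lemmas for other correlated projections appear in Håstad et al. (2017) and Mantri (2026). The comparison of an SBM neighborhood with a broadcast tree is due to Mossel et al. (2015). Our algorithm uses signed walks to estimate matrix powers (Forsythe & Leibler, 1950), random hubs to shorten paths (Ullman & Yannakakis, 1991), collisions between walks (Czumaj et al., 2015), and final majority votes on fresh edges (Abbe et al., 2016).

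### 1.2. Our Contribution

We show that the parallel time of exact recovery is of order
$$T_n:=\frac{\log n}{(\log\log n)^2},$$
and that it can be attained with linear work.

The order has a simple explanation. Two typical vertices are at distance about $\log n/\log\log n$, and the correlation between labels drops by a constant factor along each edge. An algorithm therefore has to detect a bias of $\exp(-\Theta(\log n/\log\log n))$, while one parallel step amplifies a bias only by a polylogarithmic factor. The proof has three parts.

(i) With high probability, a walk long enough to mix can be simulated by $O(\log\log n)$ constant-time hops between $n^{1-o(1)}$ hubs. Labeling the hubs then needs only sums of $n^{O(1/\log\log n)}$ signs.

(ii) On a broadcast tree of height $r$, a circuit of size $S$ needs depth $\Omega(r/\log\log S)$ to guess the root.

(iii) A circuit that recovers communities yields one that guesses the root of a tree of height $\Omega(\log n/\log\log n)$.

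Section 2 states the algorithm and the theorems. Section 3 establishes (i), and Section 4 establishes (ii) and (iii). Section 5 combines these results. Routine lemmas are proved in the appendix.

*Notation.* We write $[n]=\{1,\dots,n\}$, $e_v$ for a standard basis vector, and $E_m$ for the $m\times m$ all-one matrix. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The maps $|\cdot|$ and $\operatorname{sign}$ act entrywise, with $\operatorname{sign}(0)=1$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

## 2. Main Results

**Model 1 (graph).** *Let $n$ be even, and let $x^*$ be uniform among the vectors in $\{\pm1\}^n$ with zero sum. Given $x^*$, the entries $a_{ij}$, $i<j$, of the symmetric matrix $A$ are independent Bernoulli variables, with mean $p$ if $x_i^*=x_j^*$ and mean $q$ otherwise. The diagonal is zero. In the* logarithmic regime, *$p=\alpha\log(n)/n$ and $q=\beta\log(n)/n$ for constants $\alpha>\beta>0$.*

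Wang et al. (2020) also allow self-loops. These are independent of everything else and play no role.

**Model 2 (machine).** *A PRAM consists of synchronous processors, each with a constant number of registers, and a shared memory. Registers, cells, and addresses are words of $O(\log n)$ bits. In one time step a processor performs an arithmetic operation, draws a random integer, or reads or writes a cell. Among simultaneous writers to a cell, the one of lowest index succeeds. The input is a zero-padded table with rows of fixed length, whose row $v$ holds the degree of $v$ and its neighbors in increasing order. All other cells start at zero.* Work *is time multiplied by the number of processors.*

We now describe the algorithm. Suppose that $\sqrt\alpha-\sqrt\beta>\sqrt2$. Fix $\eta\in(0,1)$ with
$$(1-\eta)(\sqrt\alpha-\sqrt\beta)^2>2,\tag{1}$$
and let $\mu_*=\eta(\alpha-\beta)/(16\alpha+24)$. The algorithm is given the integers
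$$\begin{gathered}
\Delta=\lceil(2\alpha+3)\log n\rceil,\quad \Lambda=\lceil\sqrt{\log n}\,\rceil,\quad R=\lceil\mu_*^{-80\log n/\log\log n}\rceil,\quad K=R^5,\\
h=\Big\lceil\frac{6\log K}{\log\log n}\Big\rceil,\quad t=\Big\lceil\frac{3\log n}{\log K}\Big\rceil,\quad k=\lceil2\mu_*^{-4}\rceil,\\
\nu=\lfloor\eta n/K\rfloor,\quad m=\nu K,\quad d_1=\lfloor m(p+q)/2\rfloor .
\end{gathered}$$
Let $V_1=[m]$ and $V_2=[n]\setminus V_1$, and let $A_{ij}$ be the block of $A$ with rows in $V_i$ and columns in $V_j$. The algorithm selects *hubs* $s_1,\dots,s_\nu\in V_1$. It moves *walkers*, each of which carries a sign that is initially $+1$. The state of a walker is $\pm e_v$ if it is at position $v$ with sign $\pm1$, and $0$ if it has died. There are three operations.

- **Step.** A walker at $v\in V_1$ draws $i\in[4\Delta]$ uniformly. If $i\le\Delta$ and $v$ has an $i$-th neighbor that lies in $V_1$, it moves there. If $\Delta<i\le\Delta+d_1$, it moves to a uniform vertex of $V_1$ and flips its sign. Otherwise it dies.

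- **Table.** Every hub launches $K$ independent walkers, which take $h$ steps. The hub stores their final states. Every vertex stores a list of the walkers that ended at it, truncated to $\Lambda$ entries. The matrix $H\in\mathbb Z^{m\times\nu}$ of the table has as its $a$-th column the sum of the final states of the walkers from $s_a$.

- **Hop.** Given two tables, a walker at hub $a\in[\nu]$ chooses uniformly one of the tables, one of the $K$ walkers of hub $a$ in it, and an index $i\in[\Lambda]$. Suppose that the chosen walker ended at $v$, and that the list of $v$ in the *other* table has an $i$-th entry. Then the hopping walker moves to the hub of that entry and multiplies its sign by the two stored signs. Otherwise it dies.

---

**Algorithm 1** A Two-Stage Parallel Algorithm for Exact Recovery

*First stage*

1. Cut $V_1$ into $\nu$ intervals of length $K$, and draw $s_a$ uniformly from the $a$-th interval.
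2. Build three independent tables, with matrices $H_1,H_2,H_3$.
3. Draw $a_*\in[\nu]$ uniformly. Start $R\nu$ walkers at hub $a_*$, and let each make $t$ hops using tables 1 and 2.
4. Give each hub $K$ empty cells. Each surviving walker writes its sign into a uniform cell of its current hub. Let $\hat g_a$ be the sign of the sum of the cells of hub $a$.
5. Set $z^0\leftarrow H_3\hat g$.
6. For $j=0,\dots,2h$, and for all $v\in V_1$ in parallel, let $z_v^{j+1}$ be the average of $\langle\xi,z^j\rangle$ over the states $\xi$ of $k_j$ fresh walkers that take one step from $v$. Here $k_j=k$ for $j<2h$, and $k_{2h}=\Lambda$.
7. Set $x^0\leftarrow\operatorname{sign}(z^{2h+1})$.

*Second stage*

8. Set $x^1\leftarrow\operatorname{sign}(A_{21}x^0)$, $x^2\leftarrow\operatorname{sign}(A_{22}x^1)$, and $x^3\leftarrow\operatorname{sign}(A_{12}x^2)$, reading at most $\Delta$ neighbors of each vertex.
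9. Return the labels $x^3$ on $V_1$ and $x^2$ on $V_2$.

---

**Theorem 1.** *In the logarithmic regime with $\sqrt\alpha-\sqrt\beta>\sqrt2$, Algorithm 1 returns $x^*$ or $-x^*$ with high probability. It runs in time $O(T_n)$ on $O(n(\log\log n)^2)$ processors, so its work is $O(n\log n)$.*

The converse holds for Boolean circuits and for a wide range of degrees. A *circuit* has AND and OR gates of unbounded fan-in, and negations are free. Its size is the number of gates, and its depth is the largest number of gates on a path.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. In Model 1, suppose that $0<q<p$ and that $d:=np$ lies in $[2,n^{1/8}]$. Put*
$$L=\frac qp\cdot\frac{\log n}{\log d}.$$
*Let $f(A)\in\{\pm1\}$ be computed from the entries of $A$ by a circuit of size at most $S$ and depth at most $D$, where $S\ge n$ and $1\le D\le cL/\log\log S$. Then, for all $i\ne j$,*
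$$\big|\mathbb E[f(A)\,x_i^*x_j^*]\big|\le Ce^{-cL}.$$

In the logarithmic regime, a circuit of constant depth $D$ therefore needs size $\exp(n^{\Omega(1/(D\log\log n))})$ to decide with constant advantage whether two given vertices share a community. At constant degree and constant $q/p$, circuits of polynomial size need depth $\Omega(\log n/\log\log n)$. For parallel machines we obtain a bound that matches Theorem 1.

**Corollary 1.** *In the logarithmic regime, for every constant $b$ there is $c'>0$ such that the following holds for large $n$. If a randomized PRAM with at most $n^b$ processors and words of at most $b\log n$ bits outputs $\hat x\in\{\pm1\}^n$ within time $c'T_n$, then*
$$\mathbb E\big[\langle\hat x,x^*\rangle^2\big]\le n^{2-c'/\log\log n}.$$
*Hence, when $\sqrt\alpha-\sqrt\beta>\sqrt2$, the parallel time with polynomially many processors is $\Theta(T_n)$, both for exact recovery and for attaining any fixed positive correlation with $\pm x^*$.*

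The edges between the communities are responsible for this bound. If $\beta=0$ and $\alpha>2$, the communities are w.h.p. connected components of diameter $O(\log n)$, and repeated Boolean squaring finds them in depth $O(\log\log n)$.

## 3. Analysis of the Sampled Power Method

This section shows that the first stage labels almost all of $V_1$ correctly. The choice of parameters gives
$$K=n^{o(1)},\quad \log n=K^{o(1)},\quad 2^h=K^{o(1)},\quad h=\Theta(T_n),\quad t=\Theta(\log\log n).\tag{2}$$
Put $\delta=(\log n)^{-1/3}$, so that $\delta^h\le K^{-2}$. Let $\bar x$ be the restriction of $x^*$ to $V_1$, and define
$$M=\frac1{4\Delta}\Big(A_{11}-\frac{d_1}mE_m\Big),\qquad \bar M=\frac1{4\Delta}\Big(A_{11}+\frac{d_1}mE_m\Big).$$
Up to scaling, $M$ is the analogue on $V_1$ of the centered matrix of Wang et al. (2020).

**Lemma 1.** *W.h.p. all degrees are at most $\Delta$. Moreover, w.h.p. the pair $(x^*,A_{11})$ has the following properties.*

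*(a) After $j$ steps from $s$, the state $\xi$ of a walker satisfies $\mathbb E\xi=M^je_s$ and $\mathbb E|\xi|=\bar M^je_s$. The row sums of $\bar M$ are at most $1/2$.*

*(b) The matrix $M$ has an eigenvalue $\mu=\mu_*+o(1)$, with a unit eigenvector $u$ such that $\|u-\bar x/\sqrt m\|=o(1)$. Its other eigenvalues lie in $[-\delta,\delta]$.*

*(c) All entries of $\bar M^h$ are at most $2K^{-2}$.*

For the rest of the section we fix such a pair. Given the hubs, the expected number of walkers of one table that end at $v$ is $I_v=K\sum_a(\bar M^h)_{v,s_a}$.

**Lemma 2.** *W.h.p. $I_v\le1$ for all $v\in V_1$, and no list in the three tables is truncated.*

When no list is truncated, the expected state after one hop from hub $a$ is $Ne_a$, where
$$N=\frac{H_1^TH_2+H_2^TH_1}{2K\Lambda}.$$
Let $g=(x^*_{s_a})_{a\in[\nu]}$ be the vector of true hub labels. The next result shows that $N$ has a very large spectral gap.

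**Proposition 1.** *W.h.p. $N$ has an eigenvalue $\theta=(1+o(1))\mu^{2h}/\Lambda$, with a unit eigenvector $\phi$ such that $\|\phi-g/\sqrt\nu\|=o(1)$, and its other eigenvalues have absolute value at most $\theta K^{-1/3}$.*

*Proof.* Let $P$ be the $m\times\nu$ matrix with orthonormal columns $e_{s_a}$, and put $\psi=\sqrt KP^Tu$. Each vertex is a hub with probability $1/K$, so
$$\mathbb E\|\psi-g/\sqrt\nu\|^2=\|u-\bar x/\sqrt m\|^2=o(1).$$
We may therefore fix hubs for which $I_v\le1$ for all $v$ and
$$\|\psi-g/\sqrt\nu\|=o(1).\tag{3}$$
Each $H_j$ now has mean $\bar H=KM^hP$.

Let $Z$ be a fixed $m\times\nu$ matrix whose absolute row sums are at most $\Lambda$ and whose absolute column sums are at most $K$. Then $\|Z\|^2\le K\Lambda$. The matrix $Z^T(H_j-\bar H)$ is a sum of independent centered matrices $X=Z^T(\xi-\mathbb E\xi)e_a^T$, one for each walker $\xi$ of each hub $a$. They satisfy $\|X\|\le2\Lambda$ and
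$$\Big\|\sum\mathbb EX^TX\Big\|\le K\Lambda^2,\qquad \Big\|\sum\mathbb EXX^T\Big\|\le\|Z^T\operatorname{Diag}(I_v)Z\|\le K\Lambda.$$
By the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6),
$$\mathbb P\big(\|Z^T(H_j-\bar H)\|\ge\tau\big)\le2\nu\exp\Big(-\frac{\tau^2/2}{K\Lambda^2+2\Lambda\tau/3}\Big).$$
This is $o(1)$ for $\tau=\Lambda\sqrt K\log n$.

The matrix $\bar H$ meets the conditions on $Z$. By Lemma 2, so does $H_1$ w.h.p., and $H_1$ is independent of $H_2$. From the identity
$$H_1^TH_2-\bar H^T\bar H=H_1^T(H_2-\bar H)+(H_1-\bar H)^T\bar H$$
we conclude that w.h.p. $\|\Lambda N-\bar H^T\bar H/K\|\le2\Lambda K^{-1/2}\log n$. By Lemma 1(b), the matrix $\bar H^T\bar H/K=KP^TM^{2h}P$ is within $K\delta^{2h}\le K^{-3}$ of $\mu^{2h}\psi\psi^T$. Using (2), we get
$$\|\Lambda\mu^{-2h}N-\psi\psi^T\|\le K^{-1/2+o(1)}.$$
The claim follows from (3), Weyl's inequality, and the Davis–Kahan theorem. ∎

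The signal left after $t$ hops is $\theta^t$. To leading order, its logarithm does not depend on $K$. This is why $K$ can be chosen large enough to detect that signal.

**Proposition 2.** *Let $\sigma=g_{a_*}$. W.h.p. $\hat g$ differs from $\sigma g$ in $o(\nu)$ coordinates.*

*Proof.* Fix hubs and tables 1 and 2 as in Lemma 2 and Proposition 1. Since $a_*$ is uniform, w.h.p. $\sqrt\nu\,\phi_{a_*}=\sigma+o(1)$. Fix such an $a_*$, and let $y\in\mathbb Z^\nu$ be the sum of the final states in line 3.

We have $\mathbb Ey=R\nu N^te_{a_*}$, and $\|N^t-\theta^t\phi\phi^T\|\le\theta^tK^{-t/3}\le\theta^t/n$. Hence
$$\big\|\mathbb Ey/(R\theta^t)-\sigma g\big\|=o(\sqrt\nu).$$
The walkers are independent and their states have norm at most one, so $\mathbb E\|y-\mathbb Ey\|^2\le R\nu$. Moreover $ht=(18+o(1))\log n/\log\log n$ and $t\log\Lambda=O((\log\log n)^2)$, which gives
$$R\theta^{2t}=\mu_*^{(-80+72+o(1))\log n/\log\log n}\to\infty.$$
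By Markov's inequality, w.h.p. $\|y/(R\theta^t)-\sigma g\|=o(\sqrt\nu)$. Thus $\operatorname{sign}(y)$ differs from $\sigma g$ in $o(\nu)$ coordinates.

It remains to account for write conflicts in line 4. At most $\nu/R$ hubs receive more than $R^2$ walkers. At any other hub, two walkers choose the same cell with probability at most $R^4/K=1/R$. So $\hat g$ and $\operatorname{sign}(y)$ differ in at most $2\nu/R$ coordinates in expectation. ∎

Lines 5–7 carry these labels from the hubs to all of $V_1$.

**Proposition 3.** *W.h.p. $x^0$ differs from $\sigma\bar x$ in $o(m)$ coordinates.*

*Proof.* Put $\omega_j=\langle u,z^j\rangle$. Given the hubs, table 3 is independent of $(\hat g,\sigma)$. Conditionally on these, $\omega_0=u^TH_3\hat g$ has mean $\sqrt K\mu^h\langle\psi,\hat g\rangle$ and variance at most $\sum_vI_vu_v^2\le1$. By (3), Proposition 2, and Lemma 2, w.h.p.
$$\omega_0=(1+o(1))\,\sigma\mu^h\sqrt m,\qquad\|z^0\|_\infty\le\Lambda.\tag{4}$$
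Fix such a $z^0$. Averaging preserves the bound $\|z^j\|_\infty\le\Lambda$.

We can write $z^{j+1}=Mz^j+\zeta^j$. Given the past, the coordinates of $\zeta^j$ are independent and centered, and the $v$-th has variance at most $k_j^{-1}\sum_{v'}\bar M_{vv'}(z_{v'}^j)^2$. Consequently,
$$\mathbb E\langle u,\zeta^j\rangle^2\le\Lambda^2,\qquad\mathbb E\|\zeta^j\|^2\le\frac{\mathbb E\|z^j\|^2}{2k_j}.\tag{5}$$
Since $\mu\le1/2$, the first bound gives $\mathbb E(\omega_j-\mu^j\omega_0)^2\le2\Lambda^2$. For $j\le2h+1$ we have $|\mu^j\omega_0|=n^{1/2-o(1)}$, so this error is negligible and $\mathbb E\omega_j^2\le2\mu^{2j}\omega_0^2$.

Let $b_j=\mathbb E\|z^j-\omega_ju\|^2$. The second bound in (5) gives
$$b_{j+1}\le\Big(\delta^2+\frac1{2k_j}\Big)b_j+\frac{\mu^{2j}\omega_0^2}{k_j}.\tag{6}$$
For $j<2h$ and large $n$, the coefficient of $b_j$ is at most $1/k\le\mu^4$. Also $b_0\le\Lambda^2m\le2\Lambda^2\mu^{-2h}\omega_0^2$ by (4). Iterating (6),
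$$b_{2h}\le\mu^{8h}b_0+\frac{\omega_0^2}k\sum_{j<2h}\mu^{2j+4(2h-1-j)}=O(\mu^{4h}\omega_0^2).$$
One more application of (6), now with $k_{2h}=\Lambda\to\infty$, yields $b_{2h+1}=o(\mu^{4h}\omega_0^2)$. Therefore
$$\mathbb E\big\|z^{2h+1}/(\mu^{2h+1}\omega_0)-u\big\|^2=o(1).$$
Since $\omega_0$ has sign $\sigma$, Markov's inequality and Lemma 1(b) finish the proof. ∎

## 4. Analysis of Small-Depth Circuits

We first prove a switching lemma that allows arbitrary dependence inside blocks of variables. We then apply it to trees, and finally to the SBM.

Let a set of $\pm1$-valued variables be partitioned into blocks $B_a$, $a\in\mathcal I$. A *projection* $\pi$ assigns to every variable a symbol in $\{+1,-1,*\}$, and $\pi_a$ denotes its part on $B_a$. For $b\in\{\pm1\}$, let $\pi_a[b]$ be the result of replacing every star of $\pi_a$ by $b$. For $z\in\{\pm1\}^{\mathcal I}$, let $\pi[z]=(\pi_a[z_a])_a$, and put $F^\pi(z)=F(\pi[z])$.

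Call a random projection *$\varepsilon$-hidden* if the $\pi_a$ are independent and
$$\mathbb P\big(\pi_a(i)=*\ \big|\ \pi_a[b]=y\big)\le\varepsilon\tag{7}$$
for all $a$, all $i\in B_a$, both signs $b$, and all $y$ of positive probability.

A DNF of width $w$ is an OR of terms, each of which is an AND of at most $w$ literals. We write $\mathrm{DT}$ for decision-tree depth.

**Lemma 3.** *Let $F$ be a DNF of width $w$, and let $\pi$ be $\varepsilon$-hidden with $16w\varepsilon\le1$. Then, for every integer $s\ge1$,*
$$\mathbb P(\mathrm{DT}(F^\pi)\ge s)\le2(8w\varepsilon)^s.$$

*Proof.* Order the terms of $F$. The following decision tree computes $F^\pi$. Find the first term whose projection is not identically false under the answers received so far. If there is none, output false. If that projection is identically true under these answers, output true. Otherwise query all of its unassigned variables and repeat.

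If $\mathrm{DT}(F^\pi)\ge s$, this tree has a root-to-leaf path of length at least $s$. Choose one by a fixed rule and call its length $Q(\pi)$. The path passes through terms $C_1,C_2,\dots$ and queries disjoint nonempty sets $J_1,J_2,\ldots\subseteq\mathcal I$. For $a\in J_i$, let $\tau_a$ be the answer on the path, and let $z_a^\circ$ be the value of $z_a$ required by $C_i^\pi$. Let $j_a\in[w]$ be the position in $C_i$ of a starred variable of $B_a$.

An *advice* of length $Q$ is a sequence of $Q$ pairs in $[w]\times\{\pm1\}$, cut into consecutive nonempty groups. There are at most $(4w)^Q$ of them. Draw $z$ uniformly and independently of $\pi$. Each advice defines a test, which maintains an assignment $y$, initially $\pi[z]$, and processes the groups in order:

- At the start of a group, it selects the first term of $F$ that $y$ satisfies.
- For each pair $(j,\tau)$ of the group, it takes the $j$-th variable of the selected term and *opens* the block $B_a$ of that variable, which reveals $\pi_a$. It checks that the variable is starred, and then replaces the part of $y$ on $B_a$ by $\pi_a[\tau]$.

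The test fails if a required term or variable does not exist, if a block is opened twice, or if a check fails.

Fix an advice and condition on $(z,\pi[z])$. The blocks $\pi_a$ remain independent. The next variable to be checked is determined by the blocks already opened, and it must lie in an unopened block. By (7), each check succeeds with conditional probability at most $\varepsilon$. So the test passes with probability at most $\varepsilon^Q$.

Conversely, fix $\pi$ with $Q(\pi)=Q$. With probability $2^{-Q}$ we have $z_a=z_a^\circ$ for all $a\in\bigcup_iJ_i$. In that case the advice with groups $((j_a,\tau_a))_{a\in J_i}$ passes. Indeed, by induction, at the start of group $i$ we have $y=\pi[z']$, where $z'$ equals $\tau$ on $J_1\cup\dots\cup J_{i-1}$ and equals $z$ elsewhere. This $z'$ extends the earlier answers, so $y$ falsifies every term before $C_i$. It equals $z^\circ$ on $J_i$, so $y$ satisfies $C_i$. The test therefore selects $C_i$, and all checks in the group succeed.

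A union bound over advices now gives $2^{-Q}\,\mathbb P(Q(\pi)=Q)\le(4w\varepsilon)^Q$. Summing over $Q\ge s$ proves the lemma. ∎

In the *broadcast process* with parameter $\lambda\in(0,1)$ on a finite tree with root $o$, the label $x_o$ is a uniform sign. Each edge is independently open with probability $\lambda$. A child copies its parent's label across an open edge and receives a fresh uniform sign across a closed one. The resulting law is proportional to $\prod_{ij}(1+\lambda x_ix_j)$, where the product runs over the edges. Put $\rho=2\lambda/(1+\lambda)<1$.

**Proposition 4.** *Let $\partial$ be the set of vertices at depth $r$ in any finite rooted tree. Let $f(x_\partial)\in\{\pm1\}$ be computed by a circuit of size at most $S\ge2$ and depth at most $D$. Put $w=\lceil2\log_2S\rceil+1$, and let $\ell$ be an integer with $16w\rho^\ell\le1$. If $r>D\ell$, then*
$$\big|\mathbb E[f(x_\partial)\,x_o]\big|\le\frac1S+16w\rho^{\,r-D\ell}.$$

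*Proof.* Consider depths $j-l$ and $j$, where $1\le l\le j$. Group the vertices at depth $j$ into blocks according to their ancestor $a$ at depth $j-l$. Give a vertex a star if its path to $a$ is entirely open. Otherwise give it the fresh sign drawn at the nearest closed edge above it. This defines a projection that expresses the labels at depth $j$ in terms of those at depth $j-l$. Its blocks are independent.

This projection is $\rho^l$-hidden. To see this, set $x_a=b$ and condition on all labels below $a$. The edges are then independent. An edge is open with probability $\lambda/(\lambda+(1-\lambda)/2)=\rho$ if its endpoints agree, and with probability zero otherwise. So a given path of length $l$ is open with conditional probability at most $\rho^l$. Averaging over the labels outside depth $j$ gives (7).

Starting from depth $r$, apply $D$ such projections of $\ell$ levels each, followed by one of $r-D\ell$ levels. They are independent of each other and of $x_o$. Define the level of a gate as the depth of the subcircuit that it heads.

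Suppose that after $j<D$ projections all gates of level at most $j$ have decision-tree depth at most $w$. Projections never increase this depth. Each gate of level $j+1$ then computes a DNF of width $w$ or the negation of one. By Lemma 3, the next projection leaves it with decision-tree depth above $w$ with probability at most $2^{1-w}\le S^{-2}$. Summing over the gates, after $D$ projections the output has decision-tree depth at most $w$, except with probability $1/S$.

We may assume $16w\rho^{r-D\ell}\le1$, since otherwise the claim is trivial. By Lemma 3 with $s=1$, the last projection then makes the output constant, except with probability $16w\rho^{r-D\ell}$. Conditionally on projections that make the output constant, its correlation with $x_o$ is zero. ∎

We now return to graphs. Let $\mathbb P_{\rm iid}$ denote the variant of Model 1 in which the labels $x_1,\dots,x_n$ are independent uniform signs. Under the assumptions of Theorem 2, set
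$$\lambda=\frac{p-q}{p+q},\qquad\rho=\frac{2\lambda}{1+\lambda}=1-\frac qp,\qquad r=\Big\lfloor\frac{\log n}{8\log d}\Big\rfloor.$$

**Lemma 4.** *Under $\mathbb P_{\rm iid}$, with probability $1-O(n^{-1/8})$, the ball of radius $r$ around vertex $1$ induces a tree, has at most $n^{1/4}$ vertices, and does not contain vertex $2$.*

**Proposition 5.** *Let $f(A)\in\{\pm1\}$ be computed by a circuit of size at most $S\ge n$ and depth at most $D$. Let $w$ and $\ell$ be as in Proposition 4. If $r>D\ell$, then*
$$\big|\mathbb E_{\rm iid}[f(A)\,x_1x_2]\big|\le16w\rho^{\,r-D\ell}+O(n^{-1/8}).$$

*Proof.* Condition on the ball inducing a particular tree $\mathcal T$ as in Lemma 4. Let $U$ be its vertex set, $\partial$ its set of vertices at depth $r$, and $U^c=[n]\setminus U$. The conditioning event says exactly that the edges of $\mathcal T$ are present and that the pairs in a set $\mathcal N$ are absent. Here $\mathcal N$ consists of the other pairs inside $U$ and the pairs between $U\setminus\partial$ and $U^c$.

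Let $\mathbb Q$ be the law under which $x_U$ is the broadcast process on $\mathcal T$ and $x_{U^c}$ is independent and uniform. The conditional law of $x$ is proportional to $e^{-Y}\mathbb Q$, where
$$Y=\vartheta\sum_{ij\in\mathcal N}x_ix_j,\qquad\vartheta=\frac12\log\frac{1-q}{1-p}\le p.$$
Put $X=\sum_{j\in U^c}x_j$. Since $p\le n^{-7/8}$ and $|U|\le n^{1/4}$,
$$|Y|\le p\big(|U|^2+|U||X|\big)\le n^{-1/8}\big(1+|X|/\sqrt n\big).$$
By convexity, $\mathbb E_{\mathbb Q}|e^{-Y}-1|\le n^{-1/8}\,\mathbb E_{\mathbb Q}e^{1+|X|/\sqrt n}=O(n^{-1/8})$. We may thus draw $x$ from $\mathbb Q$, at a cost of $O(n^{-1/8})$ in total variation.

The undetermined pairs lie inside $U^c$ or between $\partial$ and $U^c$. Generate them from independent uniform variables $\upsilon_{ij}\in[0,1]$ by the rule
$$a_{ij}=1\iff\upsilon_{ij}\le q\ \text{ or }\ (\upsilon_{ij}\le p\text{ and }x_i=x_j).\tag{8}$$
Fix these variables and $x_{U^c}$, which includes $x_2$. Every entry of $A$ is now a constant or a literal in a single label from $\partial$. So $f(A)$ is computed from $x_\partial$ by a circuit of size at most $S$ and depth at most $D$. Proposition 4 applies with root $o=1$. ∎

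## 5. Proofs of Main Results

The second stage of Algorithm 1 is controlled by a standard estimate for majority votes.

**Lemma 5.** *In the logarithmic regime, condition on $x^*$ and fix a sign $\sigma$. Let $U$ contain $(\gamma+o(1))n/2$ vertices of each community, where $\gamma>0$ is a constant. Let $y\in\{\pm1\}^U$ be a fixed vector that differs from $\sigma x^*$ in $o(n)$ coordinates. Then, uniformly over $v\notin U$,*
$$\mathbb P\Big(\sigma x_v^*\sum_{j\in U}a_{vj}y_j\le0\Big)\le n^{-\gamma(\sqrt\alpha-\sqrt\beta)^2/2+o(1)}.$$

*Proof of Theorem 1.* We begin with correctness. By hypergeometric concentration, w.h.p. $V_1$ contains $(\eta+o(1))n/2$ vertices of each community. Condition on such an $x^*$. Since w.h.p. no degree exceeds $\Delta$, we may analyze line 8 without the truncation. The input lists are sorted, so the first stage depends on the graph only through $A_{11}$. By Proposition 3, w.h.p. $x^0$ has $o(n)$ errors relative to $\sigma x^*$.

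The block $A_{21}$ is independent of $(x^0,\sigma)$. Lemma 5 with $U=V_1$ and Markov's inequality show that w.h.p. $x^1$ has $o(n)$ errors.

The block $A_{22}$ is independent of $(x^1,\sigma)$. By Lemma 5 with $U=V_2\setminus\{v\}$ and by (1), each coordinate $x_v^2$ is wrong with probability $o(1/n)$. So w.h.p. $x^2=\sigma x^*$ on $V_2$.

Finally, apply Lemma 5 to the true labels on $V_2$. W.h.p. $x_v^*\sum_{j\in V_2}a_{vj}x_j^*>0$ for every $v\in V_1$, and then $x^3=\sigma x^*$ on $V_1$.

We turn to the running time. The first stage uses $O(n)$ processors, and a step or a hop takes constant time.

- A table has $m$ walkers, which move for $O(h)$ time. Its lists are filled in $\Lambda$ rounds. In round $i$, each unlisted walker at $v$ writes its identifier to the $i$-th position of the list of $v$ and reads back whether it succeeded.
- Line 3 uses $R\nu\le m$ processors and $O(t)$ time.
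- In line 4, each hub has $K$ processors. The sum of $K$ integers of $O(\log K)$ bits can be computed by $K$ processors in time $O(\log K/\log\log K)$ (Cole & Vishkin, 1989). This is $O(T_n)$.
- Lines 5–7 take time $O(h+\Lambda)$. Omitting the divisions by $k_j$ does not change $x^0$. All values are then integers of magnitude at most $\Lambda^2k^{2h}=n^{o(1)}$, so they fit in a word.

In line 8, give each vertex $\lceil(\log\log n)^2\rceil$ processors. Each scans $O(T_n)$ list entries, and their partial sums are added along a binary tree. By (2), the total time is $O(T_n)$. ∎

For the lower bound, it remains to pass from independent labels to exactly balanced ones. These two laws are far apart in total variation, but shallow circuits cannot tell them apart. For $G:\{\pm1\}^n\to\{\pm1\}$, the *total influence* $\mathrm{Inf}(G)$ is the expected number of coordinates whose flip changes $G$ at a uniform point.

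**Lemma 6.** *The mean of $G$ over $\{\pm1\}^n$ and its mean over the vectors of zero sum differ by $O(\mathrm{Inf}(G)/\sqrt n)$.*

*Proof of Theorem 2.* By symmetry, take $(i,j)=(1,2)$. All implied constants below are absolute. Let $w$ be as in Proposition 4 and put
$$\ell=\lceil(p/q)\log(16w)\rceil=O\big((p/q)\log\log S\big).$$
Since $\rho\le e^{-q/p}$, we have $16w\rho^\ell\le1$. Also $r\ge(p/q)L/16$. If $c$ is small enough, the assumption on $D$ gives $(D+1)\ell\le r/2$. Hence $16w\rho^{r-D\ell}\le\rho^{r/2}\le e^{-L/32}$, and Proposition 5 yields
$$\big|\mathbb E_{\rm iid}[f(A)x_1x_2]\big|\le e^{-L/32}+O(n^{-1/8}).\tag{9}$$

Now generate all entries of $A$ by rule (8), and fix the variables $\upsilon_{ij}$. The function $G(x)=f(A)x_1x_2$ has a circuit of size $O(S+n^2)$ and depth $D+4$. By Boppana (1997), a circuit on $n$ variables of size at most $S'\ge n$ and depth $D'$ has total influence at most $(O(\log S'))^{D'}$. Since $L\le\log_2n$, for small $c$ we obtain
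$$\mathrm{Inf}(G)\le\exp\big(O(D\log\log S)\big)\le\exp(O(cL))\le n^{1/4}.$$
Apply Lemma 6 and average over the $\upsilon_{ij}$. This shows that (9) also holds in Model 1, with an extra error of $O(n^{-1/4})$. Finally, $n^{-1/8}\le e^{-L/12}$. ∎

*Proof of Corollary 1.* By averaging, we may fix the random choices of the machine. We convert it into a circuit as in Stockmeyer & Vishkin (1984). The machine has polynomially many registers and cells. Any operation on a constant number of words has a DNF of polynomial size, and reads and prioritized writes have circuits of constant depth and polynomial size. So $T$ time steps are simulated in depth $O(T)$ and size $Tn^{O(1)}$.

The input table must also be computed from $A$. For $i=O(\log n)$, the predicate "exactly $i$ of these $n$ bits equal one" has circuits of constant depth and polynomial size (Fagin et al., 1985). Vertex $j$ is the $i$-th neighbor of $v$ exactly when $a_{vj}=1$ and $a_{v1}+\dots+a_{vj}=i$. The table is therefore computed in constant depth whenever all degrees are at most $\Delta$. This fails with probability at most $n^{-2}$, as shown in Appendix A.

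Thus, outside an event of probability $n^{-2}$, each product $\hat x_i\hat x_j$ agrees with a circuit of size $n^{O(1)}$ and depth $O(c'T_n)$. Here $L=\Theta(\log n/\log\log n)$, so Theorem 2 applies when $c'$ is small. Summing over all pairs gives
$$\mathbb E\langle\hat x,x^*\rangle^2\le n+n^2\big(Ce^{-cL}+2n^{-2}\big).$$
This is the stated bound after decreasing $c'$ if necessary. The matching upper bound is Theorem 1. ∎

## 6. Concluding Remarks

Exact recovery in the binary symmetric SBM of logarithmic degree takes parallel time $\Theta(\log n/(\log\log n)^2)$. Linear work suffices to attain this time. Neither polynomially many processors nor the weaker goal of a positive correlation reduces it by more than a constant factor.

Algorithm 1 is an asymptotic construction. Its constants are large, it uses $\alpha$ and $\beta$, and we make no claim about its practical performance. The lower bound does not cover models in which large sums have unit cost, such as threshold circuits. Determining the leading constant of the optimal circuit depth as a function of $\beta/\alpha$ remains open.

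## References

Abbe, E., Bandeira, A. S., and Hall, G. Exact recovery in the stochastic block model. *IEEE Trans. Inf. Theory*, 2016.

Abbe, E., Fan, J., Wang, K., and Zhong, Y. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.

Beame, P. and Håstad, J. Optimal bounds for decision problems on the CRCW PRAM. *J. ACM*, 1989.

Becchetti, L., Clementi, A., Natale, E., Pasquale, F., and Trevisan, L. Find your place: Simple distributed algorithms for community detection. In *SODA*, 2017.

Boppana, R. B. The average sensitivity of bounded-depth circuits. *Inf. Process. Lett.*, 1997.

Cohen-Addad, V., Mallmann-Trenn, F., and Saulpic, D. Community recovery in the degree-heterogeneous stochastic block model. In *COLT*, 2022a.

Cohen-Addad, V., Mallmann-Trenn, F., and Saulpic, D. A massively parallel modularity-maximizing algorithm with provable guarantees. In *PODC*, 2022b.

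Cole, R. and Vishkin, U. Faster optimal parallel prefix sums and list ranking. *Inf. Comput.*, 1989.

Czumaj, A., Peng, P., and Sohler, C. Testing cluster structure of graphs. In *STOC*, 2015.

Ding, J., Hua, Y., Slot, L., and Steurer, D. Low degree conjecture implies sharp computational thresholds in stochastic block model. arXiv:2502.15024, 2025.

Fagin, R., Klawe, M., Pippenger, N., and Stockmeyer, L. Bounded-depth, polynomial-size circuits for symmetric functions. *Theor. Comput. Sci.*, 1985.

Forsythe, G. E. and Leibler, R. A. Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.*, 1950.

Gamarnik, D., Mossel, E., and Zadik, I. Sharp thresholds imply circuit lower bounds: From random 2-SAT to planted clique. arXiv:2311.04204, 2023.

Hajek, B., Wu, Y., and Xu, J. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inf. Theory*, 2016.

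Håstad, J. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

Håstad, J., Rossman, B., Servedio, R. A., and Tan, L.-Y. An average-case depth hierarchy theorem for Boolean circuits. *J. ACM*, 2017.

Hopkins, S. B. and Steurer, D. Efficient Bayesian estimation from few samples: Community detection and related problems. In *FOCS*, 2017.

Kelley, Z. An improved derandomization of the switching lemma. In *STOC*, 2021.

Lei, J. and Rinaldo, A. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 2015.

Li, Z., Peng, P., and Zhu, X. Massively parallel algorithms for the stochastic block model. In *ESA*, 2023.

Lyu, X. Improved pseudorandom generators for AC⁰ circuits. In *CCC*, 2022.

Mantri, A. Classical verification of quantum computation beyond the polynomial hierarchy. arXiv:2610.37635, 2026.

Moitra, A., Mossel, E., and Sandon, C. Parallels between phase transitions and circuit complexity? In *COLT*, 2020.

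Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probab. Theory Relat. Fields*, 2015.

Mossel, E., Neeman, J., and Sly, A. Consistency thresholds for the planted bisection model. *Electron. J. Probab.*, 2016.

Razborov, A. A. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

Stockmeyer, L. and Vishkin, U. Simulation of parallel random access machines by circuits. *SIAM J. Comput.*, 1984.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

Ullman, J. D. and Yannakakis, M. High-probability parallel transitive-closure algorithms. *SIAM J. Comput.*, 1991.

Wang, P., Zhou, Z., and So, A. M.-C. A nearly-linear time algorithm for exact community recovery in stochastic block model. In *ICML*, 2020.

Wang, P., Liu, H., Zhou, Z., and So, A. M.-C. Optimal non-convex exact recovery in stochastic block model via projected power method. In *ICML*, 2021.

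## Appendix

### A. Proofs of the Technical Results in Section 3

**1. Proof of Lemma 1.** Every degree satisfies $\mathbb Ee^{\deg(v)}\le e^{(e-1)np}\le n^{2\alpha}$, so it exceeds $\Delta$ with probability at most $n^{-3}$. Hence all degrees are at most $\Delta$ with probability at least $1-n^{-2}$. If the degrees within $V_1$ are at most $\Delta$, then (a) follows from the definition of a step and from $d_1\le\Delta$.

Write
$$A_{11}=\frac{p+q}2E_m+\frac{p-q}2\bar x\bar x^T+W.$$
By Lei & Rinaldo (2015, Theorem 5.2), w.h.p. $\|A-\mathbb E[A\mid x^*]\|=O(\sqrt{\log n})$. The matrix $W$ differs from a principal submatrix of $A-\mathbb E[A\mid x^*]$ by $p$ times the identity, so $\|W\|=O(\sqrt{\log n})$. Rounding $d_1$ contributes a matrix of norm at most one. Thus $M$ is within $O(1/\sqrt{\log n})$ of $\frac{p-q}{8\Delta}\bar x\bar x^T$, whose nonzero eigenvalue tends to $\mu_*$. Weyl's inequality and the Davis–Kahan theorem give (b).

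The entries of $\bar M-W/(4\Delta)$ lie in $[0,1/(2m)]$. So for large $n$ and every $y$ with $\|y\|_1\le1$,
$$\|\bar My\|\le\frac1{2\sqrt m}+\delta\|y\|.$$
By (a), $\|\bar M^je_s\|_1\le1$ for all $j$. Induction then gives $\|\bar M^je_s\|\le\delta^j+m^{-1/2}$. For $j=h$ both terms are at most $K^{-2}$, which proves (c). ∎

**2. Proof of Lemma 2.** By Lemma 1(c), $KI_v/2$ is a sum of independent variables in $[0,1]$, one for each hub. By Lemma 1(a), $\mathbb EI_v=\sum_s(\bar M^h)_{vs}\le2^{-h}$. The Chernoff bound and (2) give
$$\mathbb P(I_v\ge2^{1-h})\le\exp(-K2^{-h}/6)=n^{-\omega(1)}.$$
Given the hubs, the number of walkers of one table that end at $v$ is a sum of independent Bernoulli variables with total mean $I_v$. If $I_v\le2^{1-h}$, this number reaches $\Lambda$ with probability at most $I_v^\Lambda\le2^{(1-h)\Lambda}=n^{-\omega(1)}$. A union bound over vertices and tables completes the proof. ∎

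### B. Proofs of the Technical Results in Section 4

**1. Proof of Lemma 4.** Any $j$ given pairs are all edges with probability at most $p^j$. Counting paths, the expected size of the ball is at most $\sum_{j\le r}d^j\le2n^{1/8}$. The ball therefore has more than $n^{1/4}$ vertices with probability at most $2n^{-1/8}$. By symmetry, it contains vertex $2$ with probability at most $2n^{1/8}/(n-1)$.

If the ball does not induce a tree, take a breadth-first tree, one additional edge, and the tree paths from the root to the two ends of that edge. Their union is a path from vertex $1$ with $j\le2r$ edges, together with one more edge from its last vertex to an earlier one. The expected number of such configurations is at most $\sum_{j\le2r}jd^jp\le4r^2n^{1/4-7/8}$. ∎

### C. Proofs of the Technical Results in Section 5

**1. Proof of Lemma 5.** Put $b=\sqrt{p/q}$ and $\epsilon_j=\sigma x_v^*y_j$. By Markov's inequality, the probability in question is at most
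$$\mathbb E\,b^{-\sum_ja_{vj}\epsilon_j}\le\exp\Big(\sum_{j\in U}\mathbb E[a_{vj}]\,(b^{-\epsilon_j}-1)\Big).$$
A correctly labeled vertex contributes $\sqrt{pq}-p$ to the exponent if it is in the community of $v$, and $\sqrt{pq}-q$ otherwise. The incorrectly labeled vertices contribute $o(\log n)$ in total. The exponent is therefore $-\frac{\gamma n}2(\sqrt p-\sqrt q)^2+o(\log n)$. ∎

**2. Proof of Lemma 6.** Let $G_j$ be the mean of $G$ on the slice of vectors with $j$ positive entries, and let $b_j=2^{-n}\binom nj$. Let $\epsilon_j$ be the fraction of cube edges between slices $j$ and $j+1$ on which $G$ changes. A uniform such edge has uniform endpoints in both slices, so $|G_{j+1}-G_j|\le2\epsilon_j$. Counting edges gives
$$\mathrm{Inf}(G)=2\sum_j(j+1)\,b_{j+1}\epsilon_j.$$
For $j\ge n/2$ and $i\ge0$, log-concavity of the binomial coefficients gives $b_{j+1+i}/b_{j+1}\le b_{n/2+i}/b_{n/2}$. Hence $\sum_{i>j}b_i\le b_{j+1}/b_{n/2}=O(\sqrt n\,b_{j+1})$. It follows that
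$$\sum_{i>n/2}b_i|G_i-G_{n/2}|\le\sum_{j\ge n/2}2\epsilon_j\sum_{i>j}b_i=O(\sqrt n)\sum_{j\ge n/2}b_{j+1}\epsilon_j=O\big(\mathrm{Inf}(G)/\sqrt n\big).$$
Applying the same bound to $G(-x)$ handles the slices below $n/2$. ∎
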